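\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Neuron Growth Output Feedback with Unknown Caliber and Noisy Sensors: A Sharp Local $t^{-1/4}$ Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injured axons often have an uneven caliber, which changes how tubulin travels from the soma to the growth cone. For a linearized uniform axon with exact sensors, Demir, Koga and Krstic showed that the axon length and the tubulin flux at the cone suffice both to regulate the length exponentially and to estimate the tubulin profile. We determine how far this combination extends to the nonlinear model when the caliber is unknown on a segment adjoining the soma and the sensors carry white noise. Our results are local: the nominal equilibrium is open-loop stable, and the caliber variations, initial errors and input deviations are small. If the unknown segment passes the midpoint of the axon, an infinite-dimensional family of calibers has exactly the linearized input-output map of the uniform axon. We prove that every controller and observer that both converge on two such axons must almost surely leave an $\mathcal H_1$ regulation error whose fourth power is not integrable. The length error cannot be $O(t^{-\gamma})$ for any $\gamma>1/4$. The bound is sharp. The second harmonic generated by the moving boundary determines the caliber, and a design that measures only the length attains every regular error envelope $\varepsilon$ with $\int\varepsilon^4dt=\infty$. If the unknown segment ends at or before the midpoint, every exponent $\gamma<1/2$ is attainable.
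\end{abstract}

\section{INTRODUCTION}

Recovery from nerve injury depends on the regrowth of axons. An axon lengthens when tubulin, made in the soma and carried along the shaft, polymerizes in the growth cone. Continuum descriptions of this process were developed in \cite{mclean,diehl}. The model of \cite{diehl} couples a parabolic PDE on a moving domain to two ODEs at the cone.

Control of this model began with the backstepping state feedback of \cite{dkk21}. Demir, Koga and Krstic \cite{dkk22} then placed two sensors at the cone. For a linearized plant they obtained an exponentially convergent observer and a locally exponentially stabilizing output feedback. Later work treats the nonlinear plant \cite{dkk24}, input delay \cite{delay} and event-triggered actuation \cite{petc}. These designs take the shaft to be uniform and known. A damaged shaft may be swollen or constricted in places that the sensors do not see, so it is natural to ask for an adaptive version of \cite{dkk22}, in the spirit of \cite{sk}.

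On a fixed domain, identification of a spatially varying coefficient is an inverse spectral problem \cite{suzuki}. Two spectra determine a potential \cite{borg,fy}. One spectrum suffices if half of the potential is known \cite{hl}, and in general one half cannot be reduced \cite{gs}. Nonlinear interactions can reveal more than a linearization does \cite{klu}, and harmonic probing is a classical way to measure them \cite{btc}. Coefficient recovery in obstacle problems is studied in \cite{carstea}. These works do not address what identification costs in regulation.

That cost is a central subject of finite-dimensional adaptive control. In linear regression with a fixed design, consistency needs only divergent quadratic excitation \cite{lrw}. Information-theoretic limits for adaptive controllers are given in \cite{raginsky}, and regret lower bounds in \cite{sf,liu}. Probing of size $t^{-1/4}$ appears in \cite{sf} because it balances two regret terms. Here that size is the threshold for the state estimate to converge at all.

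This paper proves a lower bound for all causal designs with small inputs, and gives a design that matches it. Both results concern a neighborhood of an open-loop stable equilibrium, with white sensor noise. When the uncertain segment passes the midpoint, regulation and estimation are compatible exactly for those regular error envelopes that are not in $L^4$. In particular, the two conclusions of \cite{dkk22} cannot both be retained. We know of no earlier bound of this kind for a moving-boundary system. Our linear uniqueness argument is of Hochstadt--Lieberman type \cite{hl}, and our kernel construction uses the method of Rundell and Sacks \cite{rs}. The new parts are the identification through the motion of the cone and the matching bounds on its cost.

Section II gives the model. Section III determines what the first and second harmonics identify. Section IV proves the lower bound, and Section V presents the matching design. Section VI checks the stability assumption for the parameters of \cite{dkk22}, and Section VII concludes.

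\section{MODELING OF AXON GROWTH WITH UNKNOWN CALIBER}

Let $c(x,t)$ be the tubulin concentration, $c_{\rm c}(t)$ its value in the cone, $l(t)$ the axon length and $q_{\rm s}(t)$ the input. We consider
\begin{align}
c_t&=Dc_{xx}-b(x)c_x-gc,\quad 0<x<l(t),\label{p1}\\
c_x(0,t)&=-q_{\rm s}(t),\qquad c(l(t),t)=c_{\rm c}(t),\\
\lc\dot c_{\rm c}&=(a-g\lc)c_{\rm c}-Dc_x(l(t),t)\notag\\
&\quad-(\rg c_{\rm c}+\tilde r_{\rm g}\lc)(c_{\rm c}-c_\infty),\\
\dot l&=\rg(c_{\rm c}-c_\infty).\label{p4}
\end{align}
The constants are positive and known, and units are fixed throughout. The desired length is $L$. For a given $x_0\in(0,L)$, the drift $b$ is Lipschitz, unknown on $[0,x_0)$, and equal to $a$ on $[x_0,\infty)$. The uniform axon $b\equiv a$ is the nonlinear model of \cite{diehl,dkk22}.

To interpret $b$, let $\mathsf A(x)$ be the relative cross-section of the shaft, and keep the motor-driven flux equal to $ac$. The balance $\mathsf Ac_t=D(\mathsf Ac_x)_x-ac_x-g\mathsf Ac$ is \eqref{p1} with $b=(a-D\mathsf A')/\mathsf A$. Solving this relation with $\mathsf A(x_0)=1$ shows that each $b$ near $a$ comes from one positive caliber profile.

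The steady state $c_b$ solves
\[
Dc_b''-bc_b'=gc_b,\quad c_b(L)=c_\infty,\quad c_b'(L)=\tfrac{(a-g\lc)c_\infty}{D}.
\]
Its input is $q_b=-c_b'(0)$. For $z\ge x_0-L$, the function $\bar c(z)=c_b(L+z)$ does not depend on $b$. Put $h_k=\bar c^{(k)}(0)$ and
\[
u=c-c_b,\quad z=l-L,\quad \zeta=c_{\rm c}-c_\infty,\quad U=q_b-q_{\rm s}.
\]
Then $u$ solves \eqref{p1} with $u_x(0,t)=U$, and
\begin{align}
\dot z&=\rg\zeta,\qquad \zeta=u(l,t)+\bar c(z)-c_\infty,\label{e1}\\
\lc\dot\zeta&=a_1\zeta-\rg\zeta^2-D\big(u_x(l,t)+\bar c'(z)-h_1\big),\label{e2}
\end{align}
where $a_1=a-g\lc-\rg c_\infty-\tilde r_{\rm g}\lc$. The regulation error is
\[
\Phi(t)=\|u(\cdot,t)\|_{H^1(0,l(t))}+|\zeta(t)|+|z(t)|.
\]
The outputs are those of \cite{dkk22}, observed in white noise:
\begin{equation}\label{obs}
dY=y\,dt+\sigma\,dW,\qquad y=\big(u_x(l(t),t),\,z(t)\big).
\end{equation}
Here $Y(0)=0$, $W$ is a planar Brownian motion, and $\sigma>0$ is arbitrary.

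One parameter $\delta>0$ makes the problem local. Let $\cB$ be the set of drifts as above with
\[
\operatorname{Lip}(b)\le\delta,\qquad |q_b-q_a|\le\delta/2.
\]
An \emph{axon} is a drift $b\in\cB$ together with a deterministic initial state satisfying $c(l(0),0)=c_{\rm c}(0)$ and $\Phi(0)\le\delta$. A \emph{design} is any pair of progressively measurable functionals of $Y$: an input $q_{\rm s}(t)\in[q_a-\delta,q_a+\delta]$ and an estimate $\hat c(\cdot,t)\in H^1(0,2L)$. It may be nonlinear, time-varying and infinite-dimensional. Section IV shows that the closed loop is well defined in law under the assumption made there.

\textbf{Control Design Task:} Make $\Phi$ decay as fast as possible with a design that \emph{succeeds} on every axon, meaning that almost surely
\[
\Phi(t)\to0\quad\text{and}\quad\|\hat c(\cdot,t)-c(\cdot,t)\|_{H^1(0,l(t))}\to0 .
\]

\section{IDENTIFIABILITY FROM THE GROWTH CONE}

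We first define the two frequency responses and then state what they determine. There are entire functions $R^0_b,R^1_b$ such that every solution of
\begin{equation}\label{ode}
Df''-bf'=(s+g)f
\end{equation}
satisfies $f'(0)=R^0_b(s)f(L)+R^1_b(s)f'(L)$. Substituting $z=e^{st}$ in the linearization of \eqref{e1}--\eqref{e2} gives $u=e^{st}\psi_b(x,s)$, where $\psi_b$ solves \eqref{ode} with
\begin{align*}
\psi_b(L,s)&=\alpha(s):=s/\rg-h_1,\\
\psi_b'(L,s)&=\beta(s):=-\frac{\lc s^2-a_1s}{\rg D}-h_2 .
\end{align*}
We retain the term $h_2$, as in \cite{petc}. The transfer function from $U$ to $y$ is $(\beta,1)/\Delta_b$, where
\begin{equation}\label{Delta}
\Delta_b(s)=\psi_b'(0,s)=R^0_b(s)\alpha(s)+R^1_b(s)\beta(s).
\end{equation}
Lemma \ref{lem:harm} will show that the second harmonic is governed by
\begin{align}
\Gamma_b(s)&=R^0_b(2s)\alpha_2(s)+R^1_b(2s)\beta_2(s),\label{Gamma}\\
\alpha_2&=\beta+h_2/2,\notag\\
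\beta_2&=\frac{s^2}{\rg D}+\frac{h_3}2+\frac{a\beta+(s+g)\alpha}{D}.\notag
\end{align}
Call $b\in\cB$ a \emph{twin} if $\Delta_b=\Delta_a$ and $q_b=q_a$. The uniform axon is itself a twin.

\begin{theorem}\label{th1}
Let $0<x_0<L$ and $\delta>0$.

(a) If $x_0>L/2$, there is a family of twins parametrized injectively by the real even functions $\varphi\in C_c^\infty(L-2x_0,\,2x_0-L)$ of sufficiently small $C^{12}$ norm. Distinct twins have distinct steady profiles on $(0,x_0)$.

(b) If $x_0\le L/2$, then $\Delta_b$ determines $b$.

(c) For every $x_0$, the pair $(\Delta_b,\Gamma_b)$ determines $b$.
\end{theorem}

The rest of this section proves the theorem.

\subsection{Transformation to normal form}

Set
\begin{gather*}
\rho^2=\frac{s+g}{D}+\frac{a^2}{4D^2},\qquad V_b=\frac{b'}{2D}+\frac{b^2-a^2}{4D^2},\\
\mu_b(x)=\exp\int_{x_0}^x\frac{b(\tau)}{2D}\,d\tau,
\end{gather*}
with $\re\rho\ge0$. The function $V_b$ determines $b$ through a Riccati equation with $b(x_0)=a$. If $f$ solves \eqref{ode}, differentiation shows that $\tilde f=f'/\mu_b$ solves
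\begin{equation}\label{sl}
\tilde f''=(\rho^2+V_b)\tilde f .
\end{equation}
Let $S_b$ solve \eqref{sl} with $S_b(0)=0$ and $S_b'(0)=1$. Thus $S_a(x)=\sinh(\rho x)/\rho$. Since Wronskians are constant,
\begin{equation}\label{wr}
f'(0)=\mu_b(0)\,\big(\tilde fS_b'-\tilde f'S_b\big)(x_0).
\end{equation}

On $[x_0,L]$ the function $\Psi=\psi_b'/\mu_b$ is independent of $b$ and solves $\Psi''=\rho^2\Psi$. Its data at $L$ are
\[
\Psi(L)=\frac{\beta}{\mu_a(L)},\qquad \Psi'(L)=\frac{2(s+g)\alpha+a\beta}{2D\mu_a(L)} .
\]
These are real polynomials in $s$, of degree $2$ and at most $2$, respectively.

\subsection{Construction of twins by a kernel PDE}

Let $x_0>L/2$ and define
\[
E(s)=s(s+g)\int\varphi(y)e^{\rho y}dy .
\]
This is entire in $s$ because $\varphi$ is even. We construct $b$ so that
\begin{equation}\label{target}
(S_b,S_b')(x_0)=(S_a,S_a')(x_0)+E\,(\Psi,\Psi')(x_0).
\end{equation}

As functions of $\rho$, both $\Psi(x_0)$ and $\Psi'(x_0)$ are two-sided Laplace transforms of real even distributions supported in $[x_0-L,L-x_0]$. Hence $E\Psi(x_0)$ and $E\Psi'(x_0)$ are the transforms of real even functions $k_0,k_1\in C_c^\infty(-x_0,x_0)$. Integration by parts gives
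\[
E\Psi^{(i)}(x_0)=-2\int_0^{x_0}k_i'(y)S_a(y)\,dy,\qquad i=0,1.
\]

On the triangle $|y|\le x\le x_0$, let $K^0$ solve $K^0_{xx}=K^0_{yy}$ with $K^0(x_0,\cdot)=-2k_0'$ and $K^0_x(x_0,\cdot)=-2k_1'$. It is smooth and odd in $y$, and $\|K^0\|_{C^1}\le C\|\varphi\|_{C^{12}}$. Consider
\begin{align*}
K(x,y)&=K^0(x,y)+\frac12\int_x^{x_0}\!V(\tau)\!\int_{y-\tau+x}^{y+\tau-x}\!\!K(\tau,\xi)\,d\xi\,d\tau,\\
V(x)&=2\frac{d}{dx}K^0(x,x)-2\int_x^{x_0}\!V(\tau)K(\tau,2x-\tau)\,d\tau .
\end{align*}
The integral terms are bounded bilinear maps in the supremum norm. For small $\varphi$, successive approximations therefore converge to a small continuous solution $(K,V)$, with $K$ odd in $y$.

Differentiating the first equation shows that $K$ is $C^1$, and then that it is $C^2$. It has the same Cauchy data as $K^0$ at $x_0$, and the two equations give
\[
K_{xx}-K_{yy}=VK,\quad K(x,0)=0,\quad V=2\frac d{dx}K(x,x).
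\]
Two integrations by parts now show that
\[
S(x)=S_a(x)+\int_0^xK(x,y)S_a(y)\,dy
\]
solves $S''=(\rho^2+V)S$ with $S(0)=0$ and $S'(0)=1$.

Define $b$ by $V_b=V$ on $[0,x_0]$ and $b=a$ on $[x_0,\infty)$. For small $\varphi$ the Riccati solution exists on the whole interval and $\operatorname{Lip}(b)\le\delta$. Then $S=S_b$, and \eqref{target} holds because $K(x_0,x_0)=0$.

At $s=-g$, the function $\mu_b$ itself solves \eqref{sl}. Its Wronskian with $S_b$ gives
\[
\mu_b(0)=S_b'(x_0)-\frac a{2D}S_b(x_0).
\]
Since $E(-g)=0$, we obtain $\mu_b(0)=\mu_a(0)$. Now insert \eqref{target} in \eqref{wr}. For $f=\psi_b$ the terms containing $E$ cancel, so $\Delta_b=\Delta_a$. For $f=c_b$ we use $E(0)=0$ and get $q_b=q_a$. Thus $b$ is a twin. By \eqref{target}, $b$ determines $E$ and hence $\varphi$.

Finally, if $c_{b_1}=c_{b_2}$ on $(0,x_0)$, then $(b_1-b_2)c_{b_1}'=0$ there. The zeros of $c_{b_1}'$ are isolated, because $Dc_{b_1}''=gc_{b_1}\ne0$ at each of them. Hence $b_1=b_2$, which proves (a).

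\subsection{Uniqueness from the first and second harmonics}

We use Borg's theorem in the following form \cite{borg,fy}. A real potential in $L^2(0,x_0)$ is determined by its Dirichlet--Dirichlet and Dirichlet--Neumann spectra, that is, by the zeros of $S(x_0)$ and $S'(x_0)$. Given $b_1,b_2$, put
\[
S_*=\mu_{b_1}(0)S_{b_1}-\mu_{b_2}(0)S_{b_2}.
\]
To conclude $b_1=b_2$ it suffices to show $S_*(x_0)\equiv S_*'(x_0)\equiv0$.

For (b), divide $\Psi$ by the greatest common divisor of the polynomials $\Psi(L)$ and $\Psi'(L)$, and call the result $\Psi_*$. Its two Cauchy data never vanish together. If $\Delta_{b_1}=\Delta_{b_2}$, then \eqref{wr} gives
\[
(S_*,S_*')(x_0)=E_*(s)\,(\Psi_*,\Psi_*')(x_0)
\]
with $E_*$ entire. As an entire quotient of functions of order at most $1/2$, it has order at most $1/2$. For large imaginary $s$,
\[
|S_*(x_0)|\le\frac{Ce^{x_0\re\rho}}{|\rho|},\qquad|\Psi_*(x_0)|\ge\frac{e^{(L-x_0)\re\rho}}{C}.
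\]
Since $x_0\le L/2$, $E_*$ tends to zero along the imaginary axis. The Phragm\'en--Lindel\"of theorem in both half-planes and Liouville's theorem give $E_*\equiv0$.

For (c), regard \eqref{Delta} at $2s$ and \eqref{Gamma} as a linear system for $R^0_b(2s)$ and $R^1_b(2s)$. Its determinant is the polynomial
\[
\alpha(2s)\beta_2(s)-\beta(2s)\alpha_2(s)=-\frac{4\lc^2}{\rg^2D^2}s^4+O(|s|^3),
\]
which is not identically zero. So $(\Delta_b,\Gamma_b)$ determines both $R^0_b$ and $R^1_b$. For $s\ne-g$, the map $(f,f')(L)\mapsto(\tilde f,\tilde f')(x_0)$ is invertible and independent of $b$. Thus \eqref{wr} gives $S_*(x_0)\equiv S_*'(x_0)\equiv0$. This completes the proof of Theorem \ref{th1}.

\section{LOWER BOUND FOR OBSERVER-BASED OUTPUT FEEDBACK}

From now on the uniform axon is open-loop stable at the desired length.

\begin{assumption}\label{as}
$\Delta_a(s)\ne0$ for $\re s\ge0$.
\end{assumption}

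Call a trajectory \emph{fast} if $\int_0^\infty\Phi^4dt<\infty$, or if $l(t)-L=O(t^{-\gamma})$ for some $\gamma>1/4$.

\begin{theorem}\label{th2}
Let Assumption \ref{as} hold, let $L/2<x_0<L$, and let $\delta$ be sufficiently small. Take two axons whose drifts $b_1\ne b_2$ are twins. If a design succeeds on both, then on each of them, almost surely,
\begin{gather*}
\int_0^\infty\Phi(t)^4dt=\infty,\\
\limsup_{t\to\infty}\,t^{\gamma}|l(t)-L|=\infty\quad\text{for every }\gamma>1/4 .
\end{gather*}
If a design succeeds on the second axon and is almost surely fast on the first, then on the first axon its estimate converges almost surely in $L^2(0,x_0)$ to the wrong profile $c_{b_2}$.
\end{theorem}

The bound on $l-L$ shows that the tip itself must keep moving. Rapid probing that dies out before reaching the cone does not help. The smallness required of $\delta$ depends only on the plant constants, $L$ and $x_0$.

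\subsection{Fixed-domain system and well-posedness}

Fix a smooth $\chi$ that vanishes on $[0,x_0]$ and equals $1$ near $L$. Put
\[
w(\xi,t)=u(\xi+\chi(\xi)z,t),\quad m=w(L,t),\quad J=1+\chi'z .
\]
Then $w_t=Dw_{\xi\xi}-bw_\xi-gw+F$ on $(0,L)$, where
\begin{align}
F={}&D(J^{-2}-1)w_{\xi\xi}\notag\\
&+\big[a(1-J^{-1})-D\chi''zJ^{-3}+\chi\dot zJ^{-1}\big]w_\xi .\label{F}
\end{align}
Using \eqref{e1}--\eqref{e2} and $\dot m=\dot\zeta-\bar c'(z)\dot z$, we write the system for $v=(w,m,z)$ as
\[
\dot v=A_bv+N(v),\quad w_\xi(0,t)=U,\quad y=(w_\xi(L,t),z).
\]
Here $A_b$ is the linear part. The first component of $N$ is $F$. The other two are smooth functions of $(m,z)$ that vanish to second order. Thus $N$ is independent of $b$ and involves only $m$, $z$ and $w|_{[x_0,L]}$.

Define $\cH=L^2(0,L)\times\R^2$ and
\begin{align*}
\cV&=\{v: w\in H^1,\ w(L)=m\},\\
\cD&=\{v\in\cV: w\in H^2,\ w'(0)=0\}.
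\end{align*}
For small states, $\|v\|_\cV$ is comparable to $\Phi$. On the time interval $[k,k+1]$ we use
\begin{align*}
\|\mathbf f\|_k&=\|\mathbf f\|_{L^2(\cH)},\qquad |v|_k=\sup\|v\|_\cV+\|v\|_{L^2(\cD)},\\
[v]_{k,d}&=\sup(|m|+|z|)+\|w\|_{L^2(H^2(L-d,L))},
\end{align*}
and abbreviate $[v]_k=[v]_{k,L-x_0}$. Let $Q(v,v)$ be the quadratic part of $N$. When these seminorms are small, \eqref{F} gives
\begin{align}
\|N(v)-N(\tilde v)\|_k&\le C([v]_k+[\tilde v]_k)\,[v-\tilde v]_k,\label{N1}\\
\|N(v)-Q(v,v)\|_k&\le C[v]_k^3.\label{N2}
\end{align}

\begin{lemma}\label{lem:wp}
Under Assumption \ref{as} there are $C,c_0>0$ and $\theta\in(0,1)$ such that the following hold for small $\delta$ and all $b\in\cB$.

(i) Let $r$ solve $\dot r=A_br+\mathbf f$ with zero Neumann data for $t\ge k_0$, and let $\|\mathbf f\|_k\le\phi_k+c_0|r|_k$. Then
\begin{equation}\label{lin}
|r|_k\le C\theta^{k-k_0}\|r(k_0)\|_\cV+C\sum_{j=k_0}^k\theta^{k-j}\phi_j .
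\end{equation}

(ii) Let $|U|\le2\delta$ and $\Phi(0)\le\delta$. There is a unique small global solution $v=\lambda+r$, where $\lambda$ is the linearized response to $U$ from the zero state. It satisfies $[\lambda]_k+|r|_k\le C\delta$ and, for $t\in[k,k+1]$,
\begin{align}
|r|_k&\le C\theta^k+C\sum_{j\le k}\theta^{k-j}[\lambda]_j^2,\label{rem}\\
\Phi(t)&\le C\theta^k+C\sum_{j\le k}\theta^{k-j}\|U\|_{L^\infty(j,j+1)}.\label{iss}
\end{align}
\end{lemma}

\begin{proof}
The operator $v\mapsto(Dw'',-Dw'(L)/\lc,0)$ on $\cD$ is self-adjoint and nonpositive for the squared norm $\int w^2+\lc m^2+z^2$. Its form domain is $\cV$ and its resolvent is compact. The operator $A_a$ differs from it by a bounded map $\cV\to\cH$. Hence $A_a$ has compact resolvent, generates an analytic semigroup, and has maximal $L^2$ regularity with trace space $\cV$.

Every eigenvector of $A_b$ is a multiple of
\[
\mathbf e(s)=(\psi_b(\cdot,s),\alpha(s),1)
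\]
at a zero of $\Delta_b$. So $A_a$ is exponentially stable, which gives \eqref{lin} for $b=a$ and $c_0=0$. After increasing $\theta$, a Neumann series for the discrete convolution absorbs a small multiple of $|r|_k$. This covers both $c_0|r|_k$ and the term $(A_b-A_a)r$, and proves (i).

For (ii), let
\[
P(x,t)=-\int_0^t\sqrt{\frac D{\pi\tau}}\,e^{-\frac{x^2}{4D\tau}-g\tau}\,U(t-\tau)\,d\tau .
\]
It solves $P_t=DP_{xx}-gP$ with $P_x(0,t)=U$, and
\[
\|P(t)\|_{H^1}\le C\int_0^t(\tau^{-1/4}+\tau^{-3/4})e^{-g\tau}|U(t-\tau)|\,d\tau .
\]
Fix a smooth cutoff $\eta$ that equals $1$ near $0$ and is compactly supported in $[0,x_0)$. Then $\lambda-(\eta P,0,0)$ has zero Neumann data and a forcing bounded by $C\|P\|_{H^1}$. By (i), both $\|\lambda(t)\|_\cV$ and $[\lambda]_k$ are bounded by the sum in \eqref{iss}.

It remains to solve $\dot r=A_br+N(\lambda+r)$ with $r(0)=v(0)$. By \eqref{N1} and (i), this is a contraction problem on a ball $\sup_k|r|_k\le C\delta$. The bound $\|N(\lambda+r)\|_k\le C[\lambda]_k^2+C\delta|r|_k$ gives \eqref{rem}. Estimate \eqref{iss} follows, after increasing $\theta$ if necessary.
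\end{proof}

The solution depends causally on $U$, and the output depends continuously on $U$ in $L^2_{\rm loc}$. For a fixed design and axon, $y$ is therefore a progressively measurable functional of the path $Y$. Moreover $\int_0^T|y|^2dt\le C(1+T)$ for every path. By Girsanov's theorem \cite{ls}, \eqref{obs} has a unique law on $C([0,\infty);\R^2)$. This defines the closed loop.

\subsection{From the length to the nearby concentration}

The Laplace transform of $\lambda$ is $\mathbf e(s)\hat U(s)/\Delta_b(s)$. Hence, for a given input, the components $m$, $z$ and $w|_{[x_0,L]}$ of $\lambda$ are the same for all twins. Write $z_\lambda$ for its length component and $y_\lambda$ for its output.

For $0<\gamma\le1$ and $1\le n\le\infty$, define the weights
\[
\varpi_k=\min\{1+\max(k,0),\,n\}^\gamma,\qquad k\in\mathbb Z .
\]
They satisfy $\varpi_k\le(1+|k-j|)\varpi_j$.

\begin{lemma}\label{lem:side}
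Let Assumption \ref{as} hold, let $b$ be a twin, and let $0<d\le L-x_0$ and $0<p<1-d/L$. Put $Z=\sup_k\varpi_k\sup_{[k,k+1]}|z_\lambda|$. Then
\[
\sup_k\varpi_k^p[\lambda]_{k,d}\le C\|U\|_\infty^{1-p}Z^p,
\]
with $C$ independent of $n$ and $\gamma$.
\end{lemma}

\begin{proof}
Extend all signals by zero to $t<0$. Take a smooth partition of unity $\{\pi_j(\omega)\}_{j\ge0}$ with $\pi_j$ supported where $|\sqrt{|\omega|/(2D)}-j|\le1$, and with uniformly bounded derivatives up to order three.

Within a small fixed complex distance of $i\operatorname{supp}\pi_j$ we have $\re\rho=j+O(1)$. There, the norm of $\mathbf e(s)$ in $H^2(L-d,L)\times\mathbb C^2$ is at most $C(1+j)^Ce^{dj}$. Also
\[
\Delta_a=\mu_a(0)\big(\Psi(L)\cosh\rho L-\Psi'(L)\rho^{-1}\sinh\rho L\big),
\]
so $|\Delta_a|\ge e^{Lj}/C$ there. For large $j$ this follows from the degrees of $\Psi(L)$ and $\Psi'(L)$. For bounded $j$ it follows from Assumption \ref{as}.

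Let $\lambda_j$ be the result of applying the Fourier multiplier $\pi_j$ to $\lambda$, restricted to $[L-d,L]$. It is obtained from $z_\lambda$ by the multiplier $\pi_j\mathbf e(i\omega)$, and from $U$ by the multiplier $\pi_j\mathbf e(i\omega)/\Delta_a(i\omega)$. These identities hold for compactly supported $U$, and extend to bounded $U$ by causality and dominated convergence.

By Cauchy's estimates and three integrations by parts, the two convolution kernels are bounded by $C(1+j)^C(1+|t|)^{-3}$ times $e^{dj}$ and $e^{-(L-d)j}$, respectively. Therefore
\begin{align*}
\varpi_k[\lambda_j]_{k,d}&\le C(1+j)^Ce^{dj}Z,\\
[\lambda_j]_{k,d}&\le C(1+j)^Ce^{-(L-d)j}\|U\|_\infty .
\end{align*}
Raise these to the powers $p$ and $1-p$, multiply, and sum over $j$. The sum converges because $d-(1-p)L<0$.
\end{proof}

\subsection{Fast trajectories carry finite information}

\begin{lemma}\label{lem:fin}
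Under the hypotheses of Theorem \ref{th2}, drive both axons by the same input with $|q_{\rm s}-q_a|\le\delta$. If the first trajectory is fast, the two outputs differ by a function in $L^2(0,\infty)$.
\end{lemma}

\begin{proof}
Twins have the same $q_b$, so both axons have the same $U$. We show that $y-y_\lambda\in L^2$ for each of them.

\emph{Case 1: $\Phi\in L^4$ on the first axon.} The triple $v^\sharp=((1-\eta)w,m,z)$ has zero Neumann data and solves
\[
\dot v^\sharp=A_{b_1}v^\sharp+N(v)+\mathbf f .
\]
The commutator $\mathbf f$ satisfies $\|\mathbf f\|_\cH\le C\Phi$, and $\|N(v)\|_k\le C\delta|v^\sharp|_k$. By \eqref{lin} and Young's inequality, $([v]_k)\in\ell^4$.

Hence $(\|N(v)\|_k)\in\ell^2$, and so $(|r|_k)\in\ell^2$ on the first axon. It follows that $([\lambda]_k)\in\ell^4$. This sequence is common to both axons, so \eqref{rem} gives $(|r|_k)\in\ell^2$ on both. The trace inequality gives $y-y_\lambda\in L^2$.

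\emph{Case 2: $z=O(t^{-\gamma})$ on the first axon.} We may assume $1/4<\gamma\le1$. Fix $p\in(1/2,x_0/L)$, independently of $\gamma$. For finite $n$, the number $M_n=\sup_k\varpi_k^p[\lambda]_k$ is finite. Since $[\lambda]_k\le C\delta$, \eqref{rem} gives
\[
\sup_k\varpi_k|r|_k\le C+C\delta^{2-1/p}M_n^{1/p}.
\]
The difference $z-z_\lambda$ is a component of $r$. Lemma \ref{lem:side} with $d=L-x_0$ thus yields
\[
M_n\le C'+C\delta^pM_n .
\]
Only $C'$ depends on the trajectory, and neither constant depends on $n$. For small $\delta$ we absorb the last term and let $n\to\infty$. This gives $[\lambda]_k=O(k^{-\gamma p})$. By \eqref{rem} and $2p>1$, we have $|r|_k=O(k^{-\gamma})$ on both axons. Consequently $z_\lambda$ and both length errors are $O(t^{-\gamma})$.

Now choose $p'<1$ with $\gamma p'>1/4$, and then choose $d>0$ with $2d<\min\{L-x_0,(1-p')L\}$. Lemma \ref{lem:side} gives $[\lambda]_{k,2d}=O(k^{-\gamma p'})$. Hence $([v]_{k,2d})\in\ell^4$ on both axons.

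Since $z\to0$, for large times we may straighten the domain again, using a cutoff $\tilde\chi$ that vanishes on $[0,L-d]$. Denote the new state and nonlinearity by $\tilde v$ and $\tilde N$. The linear part, the input and the output are unchanged. Thus $\tilde r=\tilde v-\lambda$ solves $\dot{\tilde r}=A_b\tilde r+\tilde N(\tilde v)$ with zero Neumann data. For large $k$,
\[
\|\tilde N(\tilde v)\|_k\le C_d[\tilde v]_{k,d}^2\le C_d'[v]_{k,2d}^2 .
\]
The right side is in $\ell^2$. By \eqref{lin}, $(|\tilde r|_k)\in\ell^2$, and again $y-y_\lambda\in L^2$.
\end{proof}

We now prove Theorem \ref{th2}. Let $\mathbb P_1,\mathbb P_2$ be the laws of $Y$ on the two axons, and let $y^{(1)},y^{(2)}$ be their output functionals. On any given path $Y$, both functionals use the same input. Up to time $T$, the density of $\mathbb P_2$ with respect to $\mathbb P_1$ is
\[
\Lambda_T=e^{M_T-\langle M\rangle_T/2},\quad M_T=\frac1\sigma\int_0^T(y^{(2)}-y^{(1)})\cdot dW .
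\]
Let $\Omega$ be the set of paths on which the first axon is fast. By Lemma \ref{lem:fin}, $\langle M\rangle_\infty<\infty$ on $\Omega$. So $M_T$ converges and $\Lambda_\infty>0$, $\mathbb P_1$-almost surely on $\Omega$.

The Lebesgue decomposition gives $\mathbb P_2(B)\ge\mathbb E_1[\Lambda_\infty\mathbf 1_B]$ for every event $B$. Hence
\begin{equation}\label{ac}
\mathbb P_2(B)=0\ \Longrightarrow\ \mathbb P_1(B\cap\Omega)=0 .
\end{equation}
Take $B=\{\hat c(\cdot,t)\not\to c_{b_2}\text{ in }L^2(0,x_0)\}$. Success on the second axon gives $\mathbb P_2(B)=0$.

If $\mathbb P_1(\Omega)=1$, then \eqref{ac} gives $\mathbb P_1(B)=0$, which is the last assertion of the theorem. If instead the design also succeeds on the first axon, then $\mathbb P_1(B)=1$ because $c_{b_1}\ne c_{b_2}$. In that case \eqref{ac} gives $\mathbb P_1(\Omega)=0$. Exchanging the two axons completes the proof.

\section{OUTPUT-FEEDBACK DESIGN ATTAINING THE BOUND}

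Call $\varepsilon:[0,\infty)\to(0,\infty)$ a \emph{regular envelope} if it is nonincreasing, tends to zero, and $(1+t)^{\gamma_0}\varepsilon(t)$ is nondecreasing for some $\gamma_0<1/2$.

\begin{theorem}\label{th3}
Let Assumption \ref{as} hold, let $\delta$ be sufficiently small, and let $\varepsilon$ be a regular envelope. Consider designs that succeed on every axon and achieve $\Phi(t)=O(\varepsilon(t))$ almost surely.

(a) If $L/2<x_0<L$, such a design exists if and only if
\[
\int_0^\infty\varepsilon(t)^4dt=\infty .
\]

(b) If $0<x_0\le L/2$, such a design always exists.

In both cases the design can use the noisy length measurement alone, and it does not need to know $q_b$.
\end{theorem}

For example, in case (a) the rates $t^{-1/4}$ and $(t\ln t)^{-1/4}$ are attainable, while $t^{-1/4}(\ln t)^{-1/3}$ is not. The constant in $O(\varepsilon)$ may be random. Necessity follows from Theorems \ref{th1}(a) and \ref{th2}. The rest of this section proves sufficiency.

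\subsection{Control law}

For $n\ge0$ let
\[
T_n=2^n,\quad I_n=[T_n,2T_n),\quad \kappa_n=\frac{\delta\,\varepsilon(T_n)}{4\varepsilon(0)} .
\]
Regularity of the envelope gives
\begin{equation}\label{kap}
\kappa_n\to0,\quad\kappa_{n+1}\ge2^{-1/2}\kappa_n,\quad\kappa_n\ge\kappa_0T_n^{-\gamma_0}.
\end{equation}
Partition the indices $n$ into infinite sets $\mathcal J_1,\mathcal J_2,\dots$. In case (a) we also require
\begin{equation}\label{div}
\sum_{n\in\mathcal J_j}T_n\kappa_n^4=\infty\quad\text{for every }j .
\end{equation}
This is possible because the full series diverges: cut it into finite blocks of sum at least one, and assign infinitely many blocks to each $j$.

Put $\omega_j=1+1/j$. Apply $q_{\rm s}=q_a$ on $[0,1)$, and set $\bar q_0=q_a$. For $n\in\mathcal J_j$ use
\begin{align}
q_{\rm s}(t)&=\bar q_n-2\kappa_n\cos\omega_jt,\qquad t\in I_n,\label{law}\\
Z_{n,p}&=\frac1{T_n}\int_{I_n}e^{-ip\omega_jt}\,dY_2(t),\quad p=0,1,2,\\
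\bar q_{n+1}&=\Pi\big(\bar q_n+\Delta_a(0)Z_{n,0}\big).\label{upd}
\end{align}
Here $\Pi$ is the projection onto $[q_a-\delta/2,q_a+\delta/2]$. The input satisfies $|q_{\rm s}-q_a|\le\delta$.

\subsection{Harmonic analysis of the closed loop}

For small $\delta$, continuity gives $\Delta_b(i\omega)\ne0$ for $|\omega|\le4$ and all $b\in\cB$. Put $\bar U_n=q_b-\bar q_n$, $\nu_n=|\bar U_n|+\kappa_n$ and
\[
G_b(s)=\frac{\Gamma_b(s)}{\Delta_b(2s)\Delta_b(s)^2}.
\]

\begin{lemma}\label{lem:harm}
For $n\in\mathcal J_j$,
\begin{align*}
Z_{n,0}&=\bar U_n/\Delta_b(0)+O(\nu_n^2+T_n^{-1})+\xi_{n,0},\\
Z_{n,1}&=\kappa_n/\Delta_b(i\omega_j)+O(\nu_n^2+T_n^{-1})+\xi_{n,1},\\
Z_{n,2}&=\kappa_n^2G_b(i\omega_j)+O(\nu_n^3+T_n^{-1})+\xi_{n,2}.
\end{align*}
The $\xi_{n,p}$ are centered Gaussian variables, independent for different $n$, with $\mathbb E|\xi_{n,p}|^2=\sigma^2/T_n$.
\end{lemma}

\begin{proof}
Let $s=i\omega_j$. The periodic linear response to \eqref{law} is
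\[
v_1=\bar U_n\frac{\mathbf e(0)}{\Delta_b(0)}+2\kappa_n\re\frac{e^{st}\mathbf e(s)}{\Delta_b(s)} .
\]
Let $v_2$ be the periodic solution of $\dot v_2=A_bv_2+Q(v_1,v_1)$ with zero Neumann data. It is a trigonometric polynomial of degree two in $\omega_jt$, of size $O(\nu_n^2)$.

On $I_n$ the difference $r_*=v-v_1-v_2$ has zero Neumann data. By \eqref{N1}--\eqref{N2}, its forcing $N(v)-Q(v_1,v_1)$ is bounded by $C\delta|r_*|_k+C\nu_n^3$. Thus \eqref{lin} gives
\[
|r_*|_k\le C(\theta^{k-T_n}+\nu_n^3),\qquad T_n\le k<2T_n .
\]
Every nonconstant harmonic has average $O(1/T_n)$ over $I_n$. The noise terms are Wiener integrals of deterministic functions over disjoint intervals. It remains only to compute the coefficient of $e^{2st}$ in $v_2$.

Write this coefficient as $\kappa_n^2\Delta_b(s)^{-2}(w_2,m_2,z_2)$, and let $\psi=\psi_b(\cdot,s)$. The quadratic part of \eqref{F} gives
\begin{align*}
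&(2s+g-D\partial_\xi^2+b\partial_\xi)w_2\\
&\qquad=-2D\chi'\psi''+(a\chi'-D\chi''+s\chi)\psi' .
\end{align*}
The function $\chi\psi'$ is a particular solution. Hence $f=w_2-\chi\psi'$ solves \eqref{ode} at $2s$, with $f'(0)=0$.

By \eqref{e1}, the first- and second-order coefficients of $\zeta$ are $s/\rg$ and $2sz_2/\rg$. The second-order terms of \eqref{e1}--\eqref{e2} then give
\begin{align*}
m_2&=\alpha(2s)z_2-h_2/2,\\
w_2'(L)&=\beta(2s)z_2-s^2/(\rg D)-h_3/2 .
\end{align*}
Since $\psi'(L)=\beta(s)$ and $D\psi''(L)=a\beta(s)+(s+g)\alpha(s)$, we get
\[
f(L)=\alpha(2s)z_2-\alpha_2(s),\quad f'(L)=\beta(2s)z_2-\beta_2(s).
\]
The condition $f'(0)=0$ now reads $\Delta_b(2s)z_2=\Gamma_b(s)$, as required.
\end{proof}

\subsection{Convergence analysis}

By the Borel--Cantelli lemma and \eqref{kap}, almost surely $\xi_{n,p}=O(nT_n^{-1/2})=o(\kappa_n)$. Also $T_n^{-1}=o(\kappa_n^2)$.

The projection in \eqref{upd} does not increase the distance to $q_b$. Moreover $\Delta_a(0)/\Delta_b(0)=1+O(\delta)$ and $|\bar U_n|\le\delta$. For small $\delta$, Lemma \ref{lem:harm} therefore gives
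\[
|\bar U_{n+1}|\le\tfrac12|\bar U_n|+o(\kappa_n).
\]
Dividing by $\kappa_{n+1}$ and using \eqref{kap} yields $\bar U_n=o(\kappa_n)$. Hence $U(t)=O(\varepsilon(t))$. Since $\varepsilon(j)\le(1+k-j)^{1/2}\varepsilon(k)$ for $j\le k$, estimate \eqref{iss} gives $\Phi(t)=O(\varepsilon(t))$ almost surely.

Next we construct the observer. Along each $\mathcal J_j$, almost surely,
\begin{equation}\label{lim1}
Z_{n,1}/\kappa_n\to1/\Delta_b(i\omega_j).
\end{equation}
In case (a), put $\Sigma_n=\sum T_k\kappa_k^4$, where this sum and the next run over $k\in\mathcal J_j$ with $k\le n$. We claim that, almost surely,
\begin{equation}\label{lim2}
\Sigma_n^{-1}\sum T_k\kappa_k^2Z_{k,2}\to G_b(i\omega_j).
\end{equation}
The remainder in $Z_{k,2}$ is $o(\kappa_k^2)$, so by \eqref{div} its contribution tends to zero. The independent terms $T_k\kappa_k^2\xi_{k,2}$ have variances $\sigma^2T_k\kappa_k^4$, and $\sum_{k\in\mathcal J_j}T_k\kappa_k^4/\Sigma_k^2<\infty$. Kolmogorov's convergence criterion and Kronecker's lemma prove the claim.

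The points $i\omega_j$ accumulate at $i$. Hence the limits \eqref{lim1} determine the entire function $\Delta_b$, and the limits \eqref{lim2} then determine $\Gamma_b$. By Theorem \ref{th1}, the available limits determine $b$ in both cases.

Enumerate these limits as $H_1(b),H_2(b),\dots$. Each $H_j$ is continuous on $\cB$, which is compact in the uniform norm. Let $\hat H_{j,n}$ be the latest estimate of $H_j(b)$ available after $I_n$, or zero if there is none. Fix a dense sequence in $\cB$. Let $\hat b_n$ be its first element that comes within $1/(n+1)$ of minimizing
\[
\sum_j2^{-j}\min\{1,|\hat H_{j,n}-H_j(\cdot)|\}.
\]
At the true drift this sum tends to zero almost surely. So every limit point of $\hat b_n$ has the same values $H_j$ as $b$, and therefore $\hat b_n\to b$ uniformly.

Set $\hat c=c_a$ for $t<2$ and $\hat c(\cdot,t)=c_{\hat b_n}$ on $I_{n+1}$. Then
\[
\|\hat c-c\|_{H^1(0,l(t))}\le\|c_{\hat b_n}-c_b\|_{H^1(0,2L)}+\Phi(t)\to0 .
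\]
This completes the proof of Theorem \ref{th3}.

\section{VERIFICATION FOR BIOLOGICAL PARAMETERS}

\begin{lemma}\label{lem:par}
Assumption \ref{as} holds if
\[
g\lc\le a\le\tilde r_{\rm g}\lc\quad\text{and}\quad aL\le D\ln2 .
\]
\end{lemma}

\begin{proof}
For $\re s\ge0$, let $f_s\not\equiv0$ solve \eqref{ode} with $b=a$ and $f_s'(0)=0$. The function $e^{-ax/D}\re(\bar f_sf_s')$ vanishes at $0$ and is nondecreasing. So $|f_s|$ is nondecreasing, and we may normalize $f_s(L)=1$. Then $|f_s|\le1$, and $\mathsf n(s)=f_s'(L)$ has nonnegative real part. Green's identity gives
\[
D\Big|\frac{\mathsf n(s)-\mathsf n(0)}s\Big|=\Big|\int_0^Le^{a(L-x)/D}f_sf_0\,dx\Big|\le\frac Da .
\]
The Riccati equation for $f_0'/f_0$ gives $\mathsf n(0)<a/D+g/a$. We also have $0\le Dh_1<ac_\infty$ and $Dh_2=ah_1+gc_\infty$. Together these imply $h_2-h_1\mathsf n(0)>0$.

A zero of $\Delta_a$ satisfies $\beta-\mathsf n\alpha=0$. The last inequality excludes $s=0$. For $s\ne0$, multiplying by $-\rg D/s$ gives
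\begin{align*}
0={}&\lc s-a_1+D\mathsf n(s)+\rg D\,\frac{h_2-h_1\mathsf n(0)}s\\
&-\rg h_1D\,\frac{\mathsf n(s)-\mathsf n(0)}s .
\end{align*}
The real part of the right side is at least $-a_1-\rg c_\infty=\tilde r_{\rm g}\lc+g\lc-a>0$, a contradiction.
\end{proof}

The parameter table of \cite{dkk22} gives $g\lc=2\times10^{-12}$, $a=10^{-8}$ and $\tilde r_{\rm g}\lc=2.12\times10^{-7}$, all in m/s, with $L=12\,\mu$m. Lemma \ref{lem:par} then applies for every $D\ge2\times10^{-13}\,{\rm m^2/s}$, which includes the tabulated value.

\section{CONCLUSIONS}

We studied simultaneous regulation and estimation of an axon with unknown caliber and noisy sensors at the cone, near an open-loop stable equilibrium and with small inputs. Once the uncertain segment passes the midpoint, the linearized plant no longer determines the tubulin profile. The moving boundary restores the missing information, but only at second order in the motion. For regular envelopes this makes $\int\varepsilon^4dt=\infty$ the exact condition under which both tasks can be accomplished.

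We have not proved a convergence rate for the estimate. Large inputs, unstable equilibria and uncertainty that reaches the cone are also left open.

\begin{thebibliography}{99}
\bibitem{mclean} D.~R. McLean, A.~van Ooyen, and B.~P. Graham, ``Continuum model for tubulin-driven neurite elongation,'' \emph{Neurocomputing}, vol.~58--60, 2004.
\bibitem{diehl} S.~Diehl, E.~Henningsson, A.~Heyden, and S.~Perna, ``A one-dimensional moving-boundary model for tubulin-driven axonal growth,'' \emph{J. Theor. Biol.}, vol.~358, 2014.
\bibitem{dkk21} C.~Demir, S.~Koga, and M.~Krstic, ``Neuron growth control by PDE backstepping: Axon length regulation by tubulin flux actuation in soma,'' arXiv:2109.14095, 2021.
\bibitem{dkk22} C.~Demir, S.~Koga, and M.~Krstic, ``Neuron growth output-feedback control by PDE backstepping,'' arXiv:2203.16733, 2022.
\bibitem{dkk24} C.~Demir, S.~Koga, and M.~Krstic, ``Neuron growth control and estimation by PDE backstepping,'' \emph{Automatica}, vol.~165, 2024.
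\bibitem{delay} C.~Demir, S.~Koga, and M.~Krstic, ``Input delay compensation for neuron growth by PDE backstepping,'' arXiv:2209.05641, 2022.
\bibitem{petc} C.~Demir, M.~Diagne, and M.~Krstic, ``Periodic event-triggered boundary control of neuron growth with actuation at soma,'' arXiv:2404.19206, 2024.
\bibitem{sk} A.~Smyshlyaev and M.~Krstic, \emph{Adaptive Control of Parabolic PDEs}. Princeton Univ. Press, 2010.
\bibitem{suzuki} T.~Suzuki, ``Uniqueness and nonuniqueness in an inverse problem for the parabolic equation,'' \emph{J. Differential Equations}, vol.~47, 1983.
\bibitem{borg} G.~Borg, ``Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe,'' \emph{Acta Math.}, vol.~78, 1946.
\bibitem{fy} G.~Freiling and V.~Yurko, \emph{Inverse Sturm--Liouville Problems and Their Applications}. Nova Science, 2001.
\bibitem{hl} H.~Hochstadt and B.~Lieberman, ``An inverse Sturm--Liouville problem with mixed given data,'' \emph{SIAM J. Appl. Math.}, vol.~34, 1978.
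\bibitem{gs} F.~Gesztesy and B.~Simon, ``Inverse spectral analysis with partial information on the potential, II. The case of discrete spectrum,'' \emph{Trans. Amer. Math. Soc.}, vol.~352, 2000.
\bibitem{klu} Y.~Kurylev, M.~Lassas, and G.~Uhlmann, ``Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations,'' \emph{Invent. Math.}, vol.~212, 2018.
\bibitem{btc} S.~Boyd, Y.~S. Tang, and L.~O. Chua, ``Measuring Volterra kernels,'' \emph{IEEE Trans. Circuits Syst.}, vol.~30, 1983.
\bibitem{carstea} C.~I. C\^arstea, M.~Lassas, J.~Lu, L.~Oksanen, and Z.~Zhao, ``An inverse free boundary problem,'' arXiv:2608.21153, 2026.
\bibitem{lrw} T.~L. Lai, H.~Robbins, and C.~Z. Wei, ``Strong consistency of least squares estimates in multiple regression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~75, 1978.
\bibitem{raginsky} M.~Raginsky, ``Divergence-based characterization of fundamental limitations of adaptive dynamical systems,'' arXiv:1010.2286, 2010.
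\bibitem{sf} M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.
\bibitem{liu} Z.~Liu, ``Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR,'' arXiv:2609.37063, 2026.
\bibitem{rs} W.~Rundell and P.~E. Sacks, ``Reconstruction techniques for classical inverse Sturm--Liouville problems,'' \emph{Math. Comp.}, vol.~58, 1992.
\bibitem{ls} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\end{thebibliography}

\end{document}
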